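# A Sharp Maximal Inequality for Tail Latency in Prompt Caching with Next-Turn Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prompt caching in the model of Zhang, Li, Moallemi and Peng: conversations share no cache blocks, latency is the number of uncached blocks, and arrivals do not depend on the policy. The workload may otherwise be any stochastic process or any fixed trace.

We give a deterministic eviction rule that uses exact conditional forecasts of whether each conversation will return and how long its next prompt will be. It uses nothing about arrival order. Its latency satisfies Doob's maximal inequality relative to every policy with the same memory and information. On a fixed trace, where the forecasts are the true values, this includes the hindsight optimum.

Two guarantees follow at every cache size. If any policy keeps the mean of its worst $\alpha$ fraction of latencies below a target $s$, then our rule, given $s$, exceeds it on at most an $\alpha$ fraction of requests in expectation. Given $p>1$, its $L^p$ latency is at most $p/(p-1)$ times the optimum plus one block, and no randomized policy with the same inputs has a smaller constant. Return probabilities alone give both guarantees within a further factor of two in latency.

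## 1 Introduction

**Prompt Caching and the Tail.** An LLM server keeps a conversation's KV cache between turns so that the next prompt needs only a short prefill. Evicted blocks must be recomputed when the conversation returns, which delays the first token. Operators judge this delay by its high percentiles.

Zhang, Li, Moallemi and Peng [1] made the tail the objective of eviction. They introduced Tail Excess Latency (TEL), the total latency above a threshold, and the policy Tail-Optimized LRU (T-LRU).

**What Remains Open.** The analysis in [1] concerns TEL, either with the whole trace known or in a particular birth–death model. It leaves two questions open. How close can an online policy come to the best tail latency on an arbitrary workload? What must it predict to do so?

Their WildChat experiments give a hint. Knowing whether a conversation will continue helped considerably, while knowing the next prompt length added little.

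**Existing Approaches.** Classical competitive ratios grow with the cache size, linearly for deterministic policies and logarithmically for randomized ones [2, 3]. LRU can also be far from optimal on the tail. Let $n+1$ conversations of length $L$ take turns in a cache of size $nL$, and ignore their growth. LRU recomputes $L$ blocks on every turn, whereas trimming all conversations equally recomputes $L/(n+1)$. Pan et al. [4] report large P99 gains from spreading evictions in round-robin order, without a competitive guarantee.

**Our Approach: Priced Round Robin (P-RR).** We attach a price to each latency threshold. A block's *charge* is the price of the threshold that its eviction would push the next turn across. The charge is zero if there is no next turn. During an overflow, P-RR wears down the last cached block of every conversation at a speed inversely proportional to its expected charge, and evicts the first block to wear out.

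Let $\ell$ and $\ell^*$ be the latencies of a random request under P-RR and under any other policy with the same memory and information. With a single priced threshold $s$ and exact forecasts, we prove

$$
\Pr(\ell>s)\ \le\ \frac{\mathbb E(\ell^*-\xi)^+}{s-\xi}\qquad\text{for every }\xi<s. \tag{1}
$$

The right side is the bound that Markov's inequality gives for $\Pr(\ell^*>s)$. So P-RR meets every service-level objective (SLO) that can be certified in this way from any policy's TEL.

**Theoretical Guarantees.** With exact forecasts, and prices chosen for each objective, we prove the following.

1. **Percentiles.** With a suitable threshold, a given percentile of P-RR is at most the optimal conditional value at risk (CVaR) at the same level, plus one block (Theorem 2). Random prices tuned to the workload achieve this against any one policy at all levels at once, up to an arbitrarily small shift in level (Corollary 1).
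2. **Norms.** For $p>1$, the $L^p$ latency is at most $p/(p-1)$ times the optimum, plus one block (Theorem 2).
3. **Predictions.** Return probabilities alone lose at most a further factor of two for a given percentile or norm (Theorem 3). For $p=2$ they lose nothing.
4. **Lower bounds.** No randomized policy with the same inputs improves on $p/(p-1)$. None can compare its percentiles with the optimal percentiles, in place of CVaR, within constant factors (Theorem 5 and Corollary 2).

All results assume that conversations share no blocks and that the policy does not affect arrivals. Inaccurate forecasts and nonlinear prefill times are covered with explicit losses.

Section 2 reviews related work. Sections 3 and 4 define the model and the policy. Sections 5 and 6 state the upper and lower bounds, and Section 7 concludes. Full proofs are in the appendix.

## 2 Related Work

**Classic Caching and Paging.** Weighted paging has deterministic ratio $k$ and randomized ratio $\Theta(\log k)$ for a cache of size $k$ [5, 6]. Extra memory makes the ratio constant [2, 5]. Our credits come from Young's Landlord algorithm [5]. On a fixed trace, (1) is a relative of these extra-memory bounds, with the slack $s-\xi$ per conversation serving as the extra memory.

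For unit-cost paging under a known distribution, Lund, Phillips and Reingold [7] come within a constant of the optimal online policy; see also [8]. Their policy uses the probabilities that one page returns before another.

**Nonlinear Objectives and Maximal Inequalities.** Convex-cost and min-max paging [9, 10] penalize accumulated miss counts, whereas our penalties apply to single requests. General algorithms for online convex covering have logarithmic ratios [11].

Inequality (1) has the form of Doob's inequality for a martingale's maximum in terms of its final value [12]. The corresponding comparison of percentiles with tail averages is due to Hardy and Littlewood [13] and Blackwell and Dubins [14]. Hardy's inequality has been used for online speed scaling [15].

The closest idea in online algorithms is the posterior matching of Kesselheim, Molinaro, Patton and Singla [16]. They track the running maximum of the posterior mean of an optimal solution and analyze it with Doob's inequality. For divisible memory and known conversation ends, that principle suggests bounds of our form. It requires the law of the whole input and the posterior of the optimum, and it yields worst-case algorithms through a nonconstructive minimax argument. P-RR is explicit, evicts whole blocks, and reads one number per conversation at a time.

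**Prompt Caching for LLM Inference.** Wu, Silwal and Zhang [17] prove logarithmic ratios for total misses on prefix trees. Yang et al. [18] learn continuation probabilities to guide eviction. Round-robin eviction with completion signals is due to Pan et al. [4], who analyze a homogeneous fluid model. Y. Zhang [19] shows that round robin has a ratio at least linear in the cache size for total recomputation on prefix trees. That paper also scales Landlord credits by estimated reuse rates, with a linear ratio.

**This Work.** To our knowledge, these are the first guarantees for latency percentiles and $L^p$ norms in prompt caching that hold on arbitrary workloads, use no extra memory, and do not depend on the cache size.

## 3 Model and Benchmark

**Workload.** Turns $t=1,\dots,T$ arrive one at a time. Turn $t$ belongs to a conversation and adds a prompt of $Q_t\ge1$ blocks and a response of $A_t\ge0$ blocks to its history. A block may be a single token. We call the resulting history *entry $t$*. Its length $L_t$ is at most a context limit $\Lambda$.

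Let $\sigma(t)$ be the conversation's next turn, with $\sigma(t)=\infty$ if there is none. Put $R_t=\mathbf 1\{\sigma(t)<\infty\}$, and write $Q_t^+=Q_{\sigma(t)}$ when $R_t=1$. Entry $t$ is *live* at the steps $k\le T$ with $t\le k<\sigma(t)$.

The workload has an arbitrary law that does not depend on the policy. The information available at step $k$ is $\mathcal F_k$, where $(\mathcal F_k)$ is a filtration. It includes the first $k$ turns and may include any side information.

**Caching State.** After turn $k$, a policy holds a prefix of $x_{t,k}\in\{0,\dots,L_t\}$ blocks of each live entry, subject to

$$
\sum_{t\text{ live}}x_{t,k}\le C,\qquad x_{t,k}\le x_{t,k-1}\quad(k>t). \tag{2}
$$

These are the optional-caching constraints of [1]. The choice may depend on $\mathcal F_k$ and on an independent random seed.

The *deficit* $u_{t,k}=L_t-x_{t,k}$ is nondecreasing in $k$. If $R_t=1$, the final deficit is $u_t=u_{t,\sigma(t)-1}$, and the next turn has latency

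$$
\ell_{\sigma(t)}=Q_t^++u_t.
$$

The latency of a conversation's first turn is its prompt length.

**Latency Objectives.** For a policy $P$, let $\ell$ be the latency of a uniformly random turn. Probabilities include the randomness of the workload and of the policy. For $\alpha\in(0,1)$, define

$$
V_s(P)=\Pr(\ell>s),\qquad \mathrm{TEL}_\xi(P)=\mathbb E(\ell-\xi)^+,\qquad \|\ell\|_p=(\mathbb E\,\ell^p)^{1/p},
$$

$$
\mathrm{VaR}_\alpha(P)=\min\{s:V_s(P)\le\alpha\},\qquad
\mathrm{CVaR}_\alpha(P)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_\beta(P)\,d\beta .
$$

Thus $\mathrm{VaR}_{0.01}$ is the P99 latency, and $\mathrm{CVaR}_{0.01}$ is the mean of the worst 1%. We use the formula of Rockafellar and Uryasev [20]:

$$
\mathrm{CVaR}_\alpha(P)=\min_\xi\Big\{\xi+\frac{\mathrm{TEL}_\xi(P)}{\alpha}\Big\},\quad\text{attained at }\xi=\mathrm{VaR}_\alpha(P). \tag{3}
$$

**Benchmark.** We compare with an arbitrary policy $P$ and mark its deficits and latencies with a star. This covers two standard benchmarks.

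- **The optimal online policy.** $P$ may know the law of the workload and solve the full control problem.
- **The hindsight optimum.** A fixed trace is a degenerate law, under which every offline schedule is a policy.

## 4 Priced Round Robin

Number the blocks of entry $t$ from the end, as $j=0,\dots,L_t-1$. Evicting block $j$ raises the deficit from $j$ to $j+1$.

**Definition 1 (Charges and forecasts).** *Charges* are bounded random variables $\kappa_{t,j}\ge0$, determined by the workload, that vanish when $R_t=0$ or $j\ge L_t$. A *price list* $w=(w_1,\dots,w_{\Lambda-1})\ge0$ defines the charges

$$
\kappa_{t,j}=w_{Q_t^++j}\qquad(R_t=1,\ j<L_t). \tag{4}
$$

The *exact forecast* at step $k$ is $c_{t,j,k}=\mathbb E[\kappa_{t,j}\mid\mathcal F_k]$. Forecasts $\hat c_{t,j,k}$ are *$\gamma$-accurate* if they are $\mathcal F_k$-measurable and $c_{t,j,k}\le\hat c_{t,j,k}\le\gamma c_{t,j,k}$.

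Multiplying all forecasts by one positive constant does not change the policy. The definition therefore covers two-sided multiplicative errors.

> **Algorithm 1: Priced Round Robin, after serving turn $k$**
>
> Each live entry $t$ has a current deficit $j_t$ and a credit $z_t\in[0,1]$.
>
> 1. Remove the conversation's previous entry, if any. Add entry $k$ with $j_k=0$ and $z_k=1$.
> 2. While $\sum_{t\text{ live}}(L_t-j_t)>C$:
>    - Let $N$ be the set of live entries with $j_t<L_t$, and write $\hat c_t=\hat c_{t,j_t,k}$.
>    - Choose $v\in N$ minimizing $\hat c_tz_t$, and set $\Delta=\hat c_vz_v$.
>    - For each $t\in N\setminus\{v\}$ with $\hat c_t>0$, decrease $z_t$ by $\Delta/\hat c_t$.
>    - Evict the last cached block of $v$: set $j_v\leftarrow j_v+1$ and $z_v\leftarrow1$.
>
> Ties are broken by any fixed rule that depends on the past.

The forecast sets the speed at which credit is spent. This form of inverse-probability weighting [21] lets the analysis handle forecasts that rise and fall as information arrives.

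**Information Required.** On a fixed trace, P-RR needs only $R_t$ and $Q_t^+$ at turn $t$. On a stochastic workload, it needs their conditional law.

If all prices equal one, the forecast is just the return probability $\Pr(R_t=1\mid\mathcal F_k)$. For example, take the birth–death model of [1] with turn rate $\lambda$ and death rate $\mu$, ignoring the horizon and context limits. After idle time $\tau$, this probability is

$$
\frac{\lambda e^{-(\lambda+\mu)\tau}}{\mu+\lambda e^{-(\lambda+\mu)\tau}}.
$$

## 5 Guarantees for Priced Round Robin on Arbitrary Workloads

Write $\mathcal A$ for P-RR and $\ell$ for its latency. Throughout this section, the workload and the capacity are arbitrary.

**Theorem 1 (Maximal inequality).** *Run P-RR with price list $w$ and $\gamma$-accurate forecasts. For every policy $P$ and all real numbers $\xi_s<s$,*

$$
\sum_{s=1}^{\Lambda-1}w_s\,(s-\xi_s)\,V_s(\mathcal A)\ \le\ \gamma\sum_{s=1}^{\Lambda-1}w_s\,\mathrm{TEL}_{\xi_s}(P). \tag{5}
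$$

The policy knows neither $P$ nor the $\xi_s$. The proof, in Appendix A, starts from the fact that whenever P-RR overflows, $P$ is missing more blocks in total. Summing this comparison with the right weights shows that, on average, $P$ is also slow on the turns where P-RR is slow.

**Choosing the Prices.** Different price lists give guarantees for different metrics.

**Theorem 2.** *Let the forecasts be $\gamma$-accurate, and let $P$ be any policy.*

*(a) **Percentiles.** Put price one on an integer $1\le s<\Lambda$ and zero elsewhere. If $\mathrm{CVaR}_\alpha(P)<s$, then $V_s(\mathcal A)\le\gamma\alpha$.*

*(b) **Norms.** For $1<p<\infty$, the prices $w_s=s^{p-1}-(s-1)^{p-1}$ give*

$$
\|\ell-1\|_p\le\gamma^{1/p}\,\frac p{p-1}\,\|\ell^*\|_p .
$$

*(c) **TEL and mean latency.** For integers $0\le\xi<s_0<\Lambda$, the prices $w_s=1/(s-\xi)$ for $s\ge s_0$, and zero otherwise, give*

$$
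\mathrm{TEL}_{s_0}(\mathcal A)\le\gamma\Big(1+\ln\frac{\Lambda}{s_0-\xi}\Big)\mathrm{TEL}_\xi(P).
$$

*In particular, $\xi=0$ and $s_0=1$ give $\mathbb E\ell\le1+\gamma(1+\ln\Lambda)\,\mathbb E\ell^*$.*

With exact forecasts, taking $s=\lfloor\mathrm{CVaR}_\alpha(P)\rfloor+1$ in (a) gives

$$
\mathrm{VaR}_\alpha(\mathcal A)\le\mathrm{CVaR}_\alpha(P)+1.
$$

This bound is trivial if $s\ge\Lambda$. Part (a) takes the target $s$ as an input. The prices in (b) depend only on $p$.

**Return Probabilities Suffice.** The next theorem removes the need to forecast prompt lengths.

**Theorem 3.** *Let $P$ be any policy. With the following charges on the blocks $j<L_t$, P-RR needs only $\gamma$-accurate forecasts of $R_t$.*

*(a) Let $\kappa_{t,j}=R_t\mathbf 1\{j=s\}$ for an integer $s\ge1$. If $\mathrm{CVaR}_\alpha(P)<s$, then $V_{2s}(\mathcal A)\le\gamma\alpha$.*

*(b) Let $\kappa_{t,j}=R_t\big((j+1)^{p-1}-j^{p-1}\big)$ for $1<p<\infty$. Then $\|\ell\|_p\le\big(1+\gamma^{1/p}\frac p{p-1}\big)\|\ell^*\|_p$.*

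Suppose that each conversation's end is announced at its last turn. Two existing policies are then instances of P-RR (Appendix B), so they have the following guarantees against the hindsight optimum on every trace.

- **Round robin with completion signals [4].** Take the version that evicts one block per visit and keeps its queue between overflows. It satisfies $\|\ell\|_2\le2\|\ell^*\|_2+1$. By Corollary 2, the factor 2 is optimal.
- **End-Aware T-LRU [1].** If it treats the last $s$ blocks of each history as safe to evict, it satisfies Theorem 3(a) with $\gamma=1$.

**Several Percentiles at Once.** The authors of [1] ask for policies that balance the tail against the median. We can meet a whole table of SLOs by raising the price of each objective when it is missed. The update below is multiplicative weights [22].

**Theorem 4.** *Let $S\subseteq\{1,\dots,\Lambda-1\}$, and let $\alpha_s\in(0,1)$ for $s\in S$. Suppose that some policy $P$ has $\mathrm{CVaR}_{\alpha_s}(P)<s$ for all $s\in S$.*

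*Run P-RR with exact forecasts on independent copies $e=1,2,\dots$ of the workload, each starting with an empty cache. Begin with price one on $S$ and zero elsewhere. Let $v_s^e$ be the fraction of turns in copy $e$ with latency above $s$. After each copy, update*

$$
w_s\leftarrow w_s\big(1+\eta(v^e_s-\alpha_s)\big)\qquad(s\in S),
$$

*where $0<\eta\le1/2$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, all $n\ge1$ and $s\in S$ satisfy*

$$
\frac1n\sum_{e=1}^nv_s^e\ \le\ \frac{1+\eta}{1-\eta}\,\alpha_s+\frac{\ln(\Lambda^2/\delta)}{\eta(1-\eta)\,n}.
$$

The update uses only the targets and the observed violations. Applying it to all thresholds controls the whole latency distribution.

**Corollary 1.** *For every workload, policy $P$ and $\varepsilon>0$, there is a distribution over price lists such that P-RR, with exact forecasts and a list drawn from it, satisfies*

$$
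\mathrm{VaR}_{\alpha+\varepsilon}(\mathcal A)\le\mathrm{CVaR}_\alpha(P)+1\qquad\text{for all }\alpha\in(0,1-\varepsilon).
$$

## 6 Matching Lower Bounds

Call a possibly randomized policy *next-turn aware* if, at step $k$, it sees only the first $k$ turns and the values $R_t,Q_t^+$ for $t\le k$. On a fixed trace, P-RR is such a policy. The next theorem shows that these policies cannot avoid the averaging in Corollary 1.

**Theorem 5.** *Fix integers $b\ge1$ and $y_1\ge\dots\ge y_m\ge1$ with $y_1\ge2$. Put $h_j=(y_1+\dots+y_j)/j$. There is a distribution over traces with one-block prompts, $T=2m(b+1)$, $C=bmy_1$ and $\Lambda=C+1$ that has the following properties.*

*(i) On every trace, an offline schedule has $b$ turns of latency $y_j$ for each $j$, and latency one on all other turns.*

*(ii) For every next-turn aware policy and every convex nondecreasing $g\ge0$,*

$$
\mathbb E\sum_{r=1}^Tg(\ell_r)\ \ge\ (b+1)\sum_{j=1}^mg\Big(\frac b{b+1}\,h_j\Big).
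$$

**Corollary 2.** *The following hold for every next-turn aware policy, with $\ell^*$ the latency of an offline schedule.*

*(a) For $p>1$, $c<p/(p-1)$ and any constant $c'$, some instance has $\|\ell\|_p>c\|\ell^*\|_p+c'$.*

*(b) Under the distribution of Theorem 5, for $1\le k\le m$, the offline CVaR at level $bk/T$ is $h_k$. The policy's CVaR at that level is at least $\frac b{b+1}\cdot\frac{h_1+\dots+h_k}k$.*

*(c) There are instances with arbitrarily large $\Lambda$ on which $\mathbb E\ell\ge\Omega(\log\Lambda)\,\mathbb E\ell^*$.*

*(d) For every integer $K\ge1$, there are an instance and a level $\alpha$ for which an offline schedule has $\mathrm{VaR}_\alpha=1$ and the policy has $\mathrm{VaR}_{K\alpha}>K$.*

Part (b) says that the policy's upper percentiles are, on average, as large as the offline CVaRs at the same levels. This matches Corollary 1 up to discretization. Part (d) explains why the percentile guarantee is not stated against the optimal percentile.

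Some information about returns is also necessary for competing with hindsight. Open two conversations with one-block prompts and histories of length $L=C$, and let a uniformly random one return with a one-block prompt. Offline, every latency is one. A policy that is not told which conversation returns has expected latency at least $L/2$ on the third turn.

## 7 Future Directions and Conclusions

In the model of [1], given next-turn forecasts, the cost of not knowing the arrival order is the Hardy–Littlewood average of the benchmark's latency distribution. It is a factor $p/(p-1)$ in $L^p$, up to one block. For the mean it is logarithmic in the context limit.

Three questions remain.

- **Shared prefixes.** Our proof needs the benchmark's deficits to be nondecreasing while a conversation is idle. This fails when another conversation can reload a shared prefix.
- **Feedback.** In a loaded server, recomputation causes queueing and shifts later arrivals. Our model excludes both effects.
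- **Timing forecasts.** Our lower bounds concern policies with no information about arrival order. It is open how the constants improve as such information is added.

# Appendix

## A Proof of Theorem 1

We first prove a statement for arbitrary charges.

**Lemma 1.** *Run P-RR with any charges and $\gamma$-accurate forecasts. There are random variables $\theta_{t,j}\in[0,\gamma]$, with $\theta_{t,j}\ge1$ whenever block $j$ of entry $t$ is evicted, such that every policy $P$ satisfies*

$$
\mathbb E\sum_{t:R_t=1}\ \sum_{j<L_t}\kappa_{t,j}\,\theta_{t,j}\,(u_t^*-j)\ \ge\ 0. \tag{6}
$$

*Proof.* The seed of $P$ is independent of the workload and the filtration. We may therefore fix it and average at the end.

**Step one: a single eviction.** Consider one pass of the while loop at step $k$. At its start, P-RR holds more than $C$ blocks, while $P$ holds at most $C$ after step $k$. Hence

$$
\sum_{t\text{ live}}(u^*_{t,k}-j_t)>0.
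$$

A live entry outside $N$ has $j_t=L_t\ge u^*_{t,k}$. The sum therefore remains positive when restricted to $N$.

Let $a_t$ be the credit that entry $t\in N$ spends in this pass. For the victim, $a_v=z_v$. For any other entry, $a_t=\Delta/\hat c_t$ if $\hat c_t>0$, and $a_t=0$ otherwise. Minimality of $\Delta$ gives $0\le a_t\le z_t$. Also $a_t\hat c_t=\Delta$ for every $t\in N$, because a zero forecast forces $\Delta=0$. Multiplying the restricted sum by $\Delta$ gives

$$
\sum_{t\in N}a_t\,\hat c_t\,(u^*_{t,k}-j_t)\ge0. \tag{7}
$$

**Step two: summing over evictions.** Let $a_{t,j,k}$ be the total credit that entry $t$ spends during step $k$ while its deficit is $j$. It is zero if there is no such pass, and it is $\mathcal F_k$-measurable.

Each block starts with credit one and spends whatever remains when it is evicted. Thus $\sum_ka_{t,j,k}\le1$, with equality if the block is evicted.

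Write $\hat c_{t,j,k}=\rho_{t,j,k}\,c_{t,j,k}$ with $\rho_{t,j,k}\in[1,\gamma]$, taking $\rho_{t,j,k}=1$ when $c_{t,j,k}=0$. Then

$$
\theta_{t,j}=\sum_k\rho_{t,j,k}\,a_{t,j,k}
$$

has the stated bounds. Summing (7) over all passes gives

$$
\sum_{t,j,k}\rho_{t,j,k}\,a_{t,j,k}\,(u^*_{t,k}-j)\,c_{t,j,k}\ge0,
$$

where terms with $t$ not live at step $k$ are zero.

**Step three: replacing forecasts by charges.** The factor multiplying $c_{t,j,k}=\mathbb E[\kappa_{t,j}\mid\mathcal F_k]$ is bounded and $\mathcal F_k$-measurable. By the tower property,

$$
\mathbb E\sum_{t,j,k}\rho_{t,j,k}\,a_{t,j,k}\,(u^*_{t,k}-j)\,\kappa_{t,j}\ge0 .
$$

Terms with $R_t=0$ vanish. In the others, (2) gives $u^*_{t,k}\le u^*_t$, and the coefficient of $u^*_{t,k}$ is nonnegative. Replacing $u^*_{t,k}$ by $u_t^*$ and summing over $k$ proves (6). ∎

*Proof of Theorem 1.* For a turn $r$ and a threshold $s$, put

$$
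D_{r,s}=\gamma(\ell_r^*-\xi_s)^+-(s-\xi_s)\mathbf 1\{\ell_r>s\}.
$$

Inequality (5) is the statement $\mathbb E\sum_{r,s}w_sD_{r,s}\ge0$.

Call $(r,s)$ *contested* if $r=\sigma(t)$ for some $t$ and $j=s-Q_r$ lies in $\{0,\dots,L_t-1\}$. Contested pairs correspond bijectively to the pairs $(t,j)$ in (6). For such a pair, $\kappa_{t,j}=w_s$ and $u_t^*-j=\ell_r^*-s$. Moreover, $\ell_r>s$ exactly when block $j$ was evicted. Hence

$$
\theta_{t,j}(\ell_r^*-s)=\theta_{t,j}(\ell_r^*-\xi_s)-\theta_{t,j}(s-\xi_s)\le D_{r,s}. \tag{8}
$$

By Lemma 1, the contested pairs contribute a nonnegative expectation.

Now take any other pair. If $s<Q_r$, then $\ell_r^*>s$, so $D_{r,s}\ge0$. Otherwise $s$ is at least the length of the turn's whole input. Then $\ell_r\le s$, and again $D_{r,s}\ge0$. ∎

## B Proofs of Theorems 2 and 3

We use one consequence of (3) repeatedly. If $\mathrm{CVaR}_\alpha(P)<s$ and $\xi=\mathrm{VaR}_\alpha(P)$, then

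$$
\xi<s\qquad\text{and}\qquad\mathrm{TEL}_\xi(P)\le\alpha(s-\xi). \tag{9}
$$

*Proof of Theorem 2.* (a) Theorem 1 gives $(s-\xi)V_s(\mathcal A)\le\gamma\,\mathrm{TEL}_\xi(P)$. Apply (9).

(b) Let $q=p/(p-1)$, and let $\nu$ be the measure on $(0,\infty)$ with density $(p-1)y^{p-2}$. Then $w_s=\nu((s-1,s])$. Choose

$$
\xi_s=\frac1{w_s}\int_{s-1}^s\frac yq\,d\nu(y)<s .
$$

Since $s-y/q\ge y/p$ for $y\le s$, every integer $\ell\ge1$ satisfies

$$
\sum_{s=1}^{\ell-1}w_s(s-\xi_s)\ge\int_0^{\ell-1}\frac yp\,d\nu(y)=\frac{p-1}{p^2}(\ell-1)^p .
$$

By Jensen's inequality on each interval $(s-1,s]$,

$$
\sum_sw_s(\ell^*-\xi_s)^+\le\int_0^{q\ell^*}\Big(\ell^*-\frac yq\Big)d\nu(y)=\frac{p-1}{p^2}(q\ell^*)^p .
$$

Taking expectations and applying (5) gives $\mathbb E(\ell-1)^p\le\gamma q^p\,\mathbb E(\ell^*)^p$.

(c) Take $\xi_s=\xi$ for $s\ge s_0$. Latencies are integers at most $\Lambda$, so the left side of (5) is $\sum_{s\ge s_0}V_s(\mathcal A)=\mathrm{TEL}_{s_0}(\mathcal A)$. On the right,

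$$
\sum_{s=s_0}^{\Lambda-1}\frac1{s-\xi}\le1+\ln\frac\Lambda{s_0-\xi}. \qquad ∎
$$

*Proof of Theorem 3.* (a) Take $\xi$ as in (9). For a turn $r=\sigma(t)$, write $u=u_t$ and $u^*=u_t^*$. Put $\theta=\theta_{t,s}$ if $s<L_t$, and $\theta=0$ otherwise. For a first turn, put $u=u^*=\theta=0$. We claim that

$$
\theta(u^*-s)+(s-\xi)\mathbf 1\{\ell_r>2s\}\le\gamma(\ell_r^*-\xi)^+. \tag{10}
$$

If $Q_r>s$, the left side is at most $\gamma(u^*+s-\xi)\le\gamma(\ell^*_r-\xi)$.

If $Q_r\le s$, then $\ell_r>2s$ implies $u>s$, so block $s$ was evicted and $\theta\ge1$. The left side is therefore at most $\theta(u^*-\xi)\le\gamma(\ell_r^*-\xi)^+$. This proves (10).

Sum (10) over all turns. By Lemma 1, the first terms have a nonnegative expected sum. Thus $(s-\xi)V_{2s}(\mathcal A)\le\gamma\,\mathrm{TEL}_\xi(P)$, and (9) completes the proof.

(b) Relabel all but one block of every prompt as part of the response, keeping the same filtration. The entries and the feasible policies do not change. Latencies become $1+u$ and $1+u^*$, and the stated charges are those of Theorem 2(b) for this workload. Hence

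$$
\|u\|_p\le\gamma^{1/p}q\,\|1+u^*\|_p\le\gamma^{1/p}q\,\|\ell^*\|_p,
$$

where $\ell^*=Q+u^*$ is the original latency. Finally, $\|\ell\|_p\le\|Q\|_p+\|u\|_p$ and $\|Q\|_p\le\|\ell^*\|_p$. ∎

**The two special cases.** On a fixed trace, ended conversations have forecast zero, so P-RR may evict them first. For continuing conversations, this has the same effect as discarding ended ones at once. In both cases below, all forecasts and credits lie in $\{0,1\}$.

*Round robin.* For $p=2$, every continuing entry has forecast one. Keep the nonempty continuing entries in a queue, with new entries and victims joining at the back. Credits are then nondecreasing from front to back, so the front entry is always a valid victim.

*End-Aware T-LRU.* Use the charges of Theorem 3(a). Blocks $j<s$ have forecast zero and may be evicted first. When none remain, T-LRU chooses the oldest nonempty entry. If its deficit exceeds $s$, its forecast is zero and it is a valid victim.

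Otherwise all nonempty entries have deficit exactly $s$, because only the oldest ever goes beyond $s$. A pass with $\Delta=1$ exhausts the credit of block $s$ in every nonempty entry then present. So these credits are nondecreasing from oldest to newest, and the oldest entry is again a valid victim.

## C Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* For $s\in S$, put $\xi_s=\mathrm{VaR}_{\alpha_s}(P)$ and $d_s=s-\xi_s$. By (9) and integrality, $1\le d_s\le\Lambda$ and $\mathrm{TEL}_{\xi_s}(P)\le\alpha_sd_s$.

Let $w^e$ be the price list used in copy $e$. It is determined by the earlier copies, which are independent of copy $e$. Theorem 1 therefore gives

$$
\sum_{s\in S}d_sw_s^e\big(\mathbb E[v_s^e\mid\text{earlier copies}]-\alpha_s\big)\le0 .
$$

Hence $\Phi_e=\sum_{s\in S}d_sw_s^e$ is a nonnegative supermartingale with $\Phi_1\le\Lambda^2$. Ville's inequality states that $\Pr(\sup_e\Phi_e\ge x)\le\Phi_1/x$. So with probability at least $1-\delta$, we have $w_s^{n+1}\le\Lambda^2/\delta$ for all $n$ and $s$.

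Use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $(v-\alpha)^2\le v+\alpha$ for $v,\alpha\in[0,1]$. On this event,

$$
\ln\frac{\Lambda^2}\delta\ \ge\ \ln w_s^{n+1}\ \ge\ \eta(1-\eta)\sum_{e=1}^nv_s^e-\eta(1+\eta)\,n\alpha_s .
$$

Rearranging proves the theorem. ∎

*Proof of Corollary 1.* Let $S$ contain the integers $1\le s<\Lambda$ for which

$$
I_s=\{\alpha\in(0,1):\mathrm{CVaR}_\alpha(P)<s\}
$$

is nonempty. Choose $\alpha_s\in I_s$ with $\alpha_s\le\inf I_s+\varepsilon/2$.

Take $\eta$ and $\delta$ small and then $n$ large in Theorem 4. Since $v_s^e\le1$, this gives $\mathbb E\frac1n\sum_{e\le n}v_s^e\le\alpha_s+\varepsilon/2$ for all $s\in S$.

Use the law of $w^e$, with $e$ uniform on $\{1,\dots,n\}$, as the distribution over price lists. Then $V_s(\mathcal A)\le\inf I_s+\varepsilon$ for all $s\in S$.

Given $\alpha$, let $s=\lfloor\mathrm{CVaR}_\alpha(P)\rfloor+1$. If $s\ge\Lambda$, then $V_s(\mathcal A)=0$. Otherwise $\alpha\in I_s$, so $V_s(\mathcal A)\le\alpha+\varepsilon$. In both cases $\mathrm{VaR}_{\alpha+\varepsilon}(\mathcal A)\le s$. ∎

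## D Proofs of Theorem 5 and Corollary 2

*Proof of Theorem 5.* Put $L=y_1$. Open $bm$ *main* conversations, each with a history of length $L$. Give them hidden labels in $\{1,\dots,m\}$, uniformly at random subject to each label being used $b$ times. Then run phases $j=m,m-1,\dots,1$. Phase $j$ has three parts.

1. A new *filler* conversation opens with a history of length
$$F_j=C-b\sum_{i\le j}(L-y_i+1).$$
2. The filler takes its final turn.
3. The $b$ main conversations with label $j$ take their final turns.

All prompts have one block, and final turns have empty responses. We have $F_j=b(m-j)L+b\sum_{i\le j}(y_i-1)\ge1$ and $F_j\le C$. So the trace is valid, with the stated $T$ and $\Lambda$.

(i) Keep $L-y_i+1$ blocks of each waiting main conversation with label $i$. Keep the current filler in full, and keep nothing of finished conversations. This fits by the definition of $F_j$ and gives the stated latencies.

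(ii) Consider the policy's state just after the filler's first turn in phase $j$. Let $d$ be the filler's deficit, and let $U$ be the total deficit of the $bj$ waiting main conversations. The capacity constraint gives

$$
d+U\ge F_j+bjL-C=bj(h_j-1). \tag{11}
$$

Given the policy's seed and all it has seen, the conversations with label $j$ form a uniformly random $b$-subset of those waiting. Deficits cannot decrease. So the $b+1$ final turns of the phase have conditional expected total latency at least

$$
(1+d)+\Big(b+\frac Uj\Big)\ \ge\ b+\frac{d+U}j\ \ge\ bh_j .
$$

By Jensen's inequality and monotonicity, their expected total $g$-cost is at least $(b+1)\,g\big(bh_j/(b+1)\big)$. Sum over the phases, and use $g\ge0$ for all other turns. ∎

*Proof of Corollary 2.* The offline latency distribution is the same on every trace of Theorem 5. A lower bound on a cost averaged over the traces therefore holds on at least one fixed trace.

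(a) Take $g(y)=y^p$ and $y_j=\lceil Mj^{-1/p}\rceil$. As $M\to\infty$, the turns of latency one and the constant $c'$ become negligible. The resulting lower bound on the ratio of $p$-th moments tends to at least

$$
\Big(\frac b{b+1}\Big)^p\ \frac{\sum_{j\le m}\big(j^{-1}\sum_{i\le j}i^{-1/p}\big)^p}{\sum_{j\le m}j^{-1}} .
$$

We have $j^{-1}\sum_{i\le j}i^{-1/p}\sim\frac p{p-1}\,j^{-1/p}$, and the harmonic series diverges. So this expression tends to $(p/(p-1))^p$ as $b,m\to\infty$. This is the classical extremal sequence for Hardy's inequality.

(b) The offline value follows from (i). Let $\alpha=bk/T$. For any $\xi$, part (ii) with $g(y)=(y-\xi)^+$ gives

$$
\xi+\frac{\mathrm{TEL}_\xi}\alpha\ \ge\ \xi+\frac1k\sum_{j\le k}\Big(\frac{bh_j}{b+1}-\xi\Big)=\frac b{b+1}\cdot\frac1k\sum_{j\le k}h_j .
$$

Apply (3).

(c) Take $b=1$, $y_1=m$, $y_2=\dots=y_m=1$ and $g(y)=y$. The offline total latency is less than $5m$. The online total is at least $\sum_jh_j\ge m\ln m$ in expectation, and $\Lambda=m^2+1$.

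(d) Take $b=1$, $y_1=L$ and $y_2=\dots=y_m=1$, with $\ln m>K$. Let $\alpha=1/T$. Offline, only one turn has latency above one, so $\mathrm{VaR}_\alpha=1$.

In phase $j$, inequality (11) reads $d+U\ge L-1$. If $d\ge K$, the filler's latency exceeds $K$. Otherwise $U\ge L-K$. The returning main conversation then has conditional mean latency at least $(L-K)/j$, and its latency is at most $L+1$. It exceeds $K$ with conditional probability at least

$$
\frac{(L-K)/j-K}{L+1},
$$

which tends to $1/j$ as $L\to\infty$.

For large $L$, the expected number of turns with latency above $K$ is therefore greater than $K$. On some trace $V_K>K\alpha$, which means $\mathrm{VaR}_{K\alpha}>K$. ∎

## E Discussion on Modeling Assumptions

**Forced Caching and Varying Capacity.** Suppose that every policy must keep the newest entry in full, and that this entry fits. Exclude it from $N$. Its deficit is zero under both policies, so (7) still holds. We may also replace $C$ by any $\mathcal F_k$-measurable capacity $C_k\ge0$ common to all policies. Theorems 1–4 are unchanged.

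**Additive Forecast Errors.** Let the forecasts be arbitrary, bounded, nonnegative and $\mathcal F_k$-measurable. Put

$$
\mathrm{err}=\frac1T\,\mathbb E\sum_t\sum_{j<L_t}\ \max_{k:\,t\text{ live}}|\hat c_{t,j,k}-c_{t,j,k}| .
$$

In Lemma 1, take $\theta_{t,j}=\sum_ka_{t,j,k}\le1$. Since $|u^*_{t,k}-j|\le\Lambda$, replacing $\hat c$ by $c$ in the sum of (7) loses at most $\Lambda T\,\mathrm{err}$ in expectation. So (5) holds with $\gamma=1$ and an extra term $\Lambda\,\mathrm{err}$ on the right.

**Nonlinear Latency.** Suppose that the latency of turn $r$ is $g_r(u)$, where $u$ is its deficit and $g_r$ is a random convex nondecreasing function that is part of the workload. This allows request-specific prefill speeds, external delays, and turns that discard a suffix of their history.

Choose the time unit so that all increments of $g_r$ are at most one, and enlarge $\Lambda$ so that all values lie in $[0,\Lambda]$. For a returning entry $t$, with $g=g_{\sigma(t)}$, use the charges

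$$
\kappa_{t,j}=\big(g(j+1)-g(j)\big)\sum_sw_s\,\mathbf 1\{g(j)\le s+1<g(j+1)\}.
$$

Then (5) holds with $V_{s+1}(\mathcal A)$ in place of $V_s(\mathcal A)$.

To prove this, use $\mathbf 1\{\ell_r>s+1\}$ in the definition of $D_{r,s}$. Call $(r,s)$ contested if $g(j)\le s+1<g(j+1)$ for some $j<L_t$. This $j$ is unique, and $\ell_r>s+1$ exactly when block $j$ was evicted. Convexity and $g(j)>s$ give

$$
\big(g(j+1)-g(j)\big)(u_t^*-j)\le g(u_t^*)-g(j)\le\ell_r^*-s .
$$

So (8) and Lemma 1 apply as before. For an uncontested pair, either both latencies exceed $s+1$ or neither does, and $D_{r,s}\ge0$.

With exact forecasts, the proofs of Theorem 2(a) and (b) now give, for their respective prices,

$$
\mathrm{VaR}_\alpha(\mathcal A)\le\mathrm{CVaR}_\alpha(P)+2,\qquad\|\ell\|_p\le\frac p{p-1}\|\ell^*\|_p+2 .
$$

Finally, suppose that attention makes the $i$-th block of an input cost $b_0+b_1i$, with $b_0,b_1\ge0$. Computing the last $Q+u$ blocks of an $n$-block input then costs between $g(u)$ and $2g(u)$, where $g(u)=(Q+u)(b_0+b_1n/2)$ is linear. Running P-RR for $g$ gives the last two bounds for the true cost, with their right sides doubled.
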